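# WHICH GRADIENT PRECONDITIONERS WORK ON EVERY COERCIVE POLYNOMIAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual preconditioned gradient descent is designed for objectives whose curvature is unbounded. Its nonconvex theory rests on descent conditions that hold for polynomials in one variable but can fail in two. We remove these conditions. On every coercive polynomial, of any degree and in any dimension, the relativistic preconditioner admits one step size with which the iterates converge to a stationary point from every initialization. The same holds for coercive semialgebraic functions with locally Lipschitz gradient. Starting from $x_0$ costs an additive $O(|x_0|^2\log|x_0|)$ iterations, which is sharp up to the logarithm. An isotropic preconditioner has this universal convergence property if and only if its gradient is bounded: a single polynomial in two variables makes all the others cycle, at every step size. However, power preconditioners whose exponent is small enough for the given objective never diverge, however large the step size. The proofs construct two Lyapunov functions that decrease even when the objective does not.

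## 1 INTRODUCTION

Gradient descent with a fixed step size diverges on $x^4$ if it starts far enough from the origin. Dual preconditioned gradient descent (DPGD; Maddison et al., 2021) addresses this by applying a nonlinear map $\nabla k$ to the gradient. The aim is to choose $k$ and the step size once, and then start anywhere.

Anonymous (n.d.) analyzed DPGD on nonconvex functions under a *generalized descent condition*, and matched univariate polynomials with power preconditioners that satisfy it. That paper asks on which problems DPGD helps and how $k$ should be chosen. Its experiments concern multivariate objectives, for which it notes that the condition may hold only locally. They suggest that the relativistic preconditioner of França et al. (2020) is the most robust to initialization.

The obstacle in several variables is a valley that becomes arbitrarily sharp. A fixed step then jumps from one wall to the other, and it can multiply the objective by an arbitrarily large factor (Remark 5.2). One must show that such jumps cannot carry the iterates up the valley or trap them in it, however the valleys bend and intersect.

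**Contributions.** We answer the two questions for isotropic preconditioners and coercive semialgebraic objectives. We provide:

- Two Lyapunov inequalities that hold without any global smoothness assumption (Theorem 3.1).
- Convergence from every initialization with one step size whenever $\nabla k$ is bounded (Theorem 3.2), with a nearly sharp bound on the cost of a distant initialization (Proposition 5.1).
- The converse, that every preconditioner with unbounded gradient fails on one explicit polynomial (Theorem 4.1), and a proof that slowly growing preconditioners still prevent divergence at every step size (Theorem 4.3).

## 2 BACKGROUND

We minimize $f:\mathbb R^n\to\mathbb R$ and write $|\cdot|$ for the Euclidean norm. The function is *coercive* if $f(x)\to\infty$ as $|x|\to\infty$. It is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Standard facts about such sets can be found in Bochnak et al. (1998).

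### 2.1 Dual Preconditioned Gradient Descent

**Definition 2.1** (Isotropic preconditioner)**.** An isotropic preconditioner is a function $k(p)=\int_0^{|p|}\psi(t)\,dt$, where the *profile* $\psi$ is continuous and nondecreasing on $[0,\infty)$, and $\psi(t)/t$ lies between two positive constants on $(0,1]$.

DPGD with step size $\eta>0$ is

$$x_{i+1}=x_i-\eta\nabla k(\nabla f(x_i))=x_i-\gamma_i\nabla f(x_i),\qquad \gamma_i=\eta\,\frac{\psi(|\nabla f(x_i)|)}{|\nabla f(x_i)|}.\tag{1}$$

At a stationary point we set $\gamma_i=\eta\psi(1)$. There is $a>0$ with $\psi(t)\ge a\min(t,1)$, so

$$\gamma_i\ge \eta a/\max(1,|\nabla f(x_i)|).\tag{2}$$

Relativistic gradient descent (RGD) has $\psi(t)=t/\sqrt{1+t^2}$, and gradient clipping has $\psi(t)=\min(t,1)$. Power descent has $\psi(t)=t(1+t^2)^{A/2-1}$ with $A>1$, which grows like $t^{A-1}$.

### 2.2 Descent Conditions and Global Stability

The generalized descent condition requires

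$$f(x_{i+1})-f(x_i)\le-c\,k^*(\nabla k(\nabla f(x_i)))\tag{3}$$

for some $c>0$, where $k^*$ is the convex conjugate. It follows from anisotropic smoothness (Laude & Patrinos, 2022; Oikonomidis et al., 2025). Related analyses bound the Hessian by a function of the gradient norm (Zhang et al., 2020; Li et al., 2023). Each of these is an additional hypothesis on $f$. Mirror descent with a polynomial kernel covers all polynomials, but it uses their degree and shrinks the step as $|x|$ grows (Lu et al., 2018; Bolte et al., 2018). The step in (1) depends only on the gradient.

For coercive tame functions, Josz & Lai (2023) prove stability of first-order methods with a step size that depends on a bounded set of initial points. Bolte et al. (2024) obtain bounded iterates under further global assumptions on the subgradients. Arora et al. (2022) show that normalized gradient descent drifts toward flatter points near a manifold of minimizers. Josz (2026) studies this drift under the hypothesis that a suitable Lyapunov function exists, and constructs one in examples. Here we prove that Lyapunov functions always exist outside a ball.

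## 3 CONVERGENCE OF DPGD WITHOUT A DESCENT CONDITION

Our main tool replaces $f$ on the left of (3) by other functions. We read $|h|^2\log|h|$ as $0$ at $h=0$.

**Theorem 3.1.** *Let $f$ be $C^1$, semialgebraic and coercive. There are constants $C,R,\sigma>0$ and locally bounded functions $V_+,V_-:\mathbb R^n\to\mathbb R$, with*

$$V_+(x)\sim\tfrac12|x|^2\log|x|,\qquad V_-(x)\sim\tfrac14|x|^2\log|x|\qquad(|x|\to\infty),$$

*such that for all $|x|\ge R$, all $\gamma\ge0$ and $h=\gamma\nabla f(x)$,*

$$V_+(x-h)\le V_+(x)-\gamma f(x)+|h|^2\big(C+\tfrac12\log|h|\big),\tag{4}$$

$$V_-(x-h)\le V_-(x)-\gamma f(x)+|h|^2\big(C-\tfrac12\log|h|\big)\quad\text{if }|h|\le|x|^\sigma.\tag{5}$$

The proof is in Appendix A. The Hessian appears in neither inequality. The second-order term is negative in (4) for short steps, and in (5) for long ones.

The idea behind (4) is that $a\mapsto a\log|a|$ obeys the product rule and is additive up to a controlled error. This yields a vector field $\xi$ along which each of finitely many prescribed polynomials $g$ changes at a rate close to $g\log|g|$. In particular $\langle\nabla f,\xi\rangle\approx f\log f$. We then show that $\xi$ is close enough to a gradient field to have a potential.

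**Theorem 3.2.** *Let $f$ be semialgebraic and coercive, with locally Lipschitz gradient, and let $\psi$ be bounded. There are $\eta_0,K>0$, depending only on $f$ and $\psi$, such that for every $\eta\in(0,\eta_0]$ and every $x_0\in\mathbb R^n$:*

1. *The iterates (1) converge to a stationary point of $f$.*
2. *Condition (3) holds with $c=\eta/2$ for all $i\ge T_0:=\lceil K\eta^{-2}(1+|x_0|^2\log(2+|x_0|))\rceil$.*
3. *For all $T\ge T_0$,*
$$\min_{0\le i\le T}|\nabla f(x_i)|^2\le\frac{K}{\eta\,(T-T_0+1)}.$$

*Proof.* Choose $b$ with $\psi(t)\le b\min(t,1)$. Enlarge $R$ so that $f\ge1$ on $\{|x|\ge R\}$, and require $\eta_0b\le e^{-2C-2}$. Every step $h_i=x_i-x_{i+1}$ has length at most $\eta b$. So for $|x_i|\ge R$, inequality (4) gives

$$V_+(x_i)-V_+(x_{i+1})\ge\gamma_i+|h_i|^2\ge(\eta a)^2.$$

The last bound uses $\gamma_i\ge\eta a$ when $|\nabla f(x_i)|\le1$, and $|h_i|\ge\eta a$ otherwise.

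Let $\Omega=\{x:V_+(x)\le\sup_{|y|\le R+1}V_+(y)\}$. This set is bounded, independent of $\eta$ and $x_0$, and invariant under (1). The iterates enter it within $T_0$ steps if $K$ is large enough.

Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $\Omega$, and also require $\eta_0bL\le1$. For $x_i\in\Omega$ we have $\gamma_i\le1/L$, hence

$$f(x_{i+1})\le f(x_i)-\tfrac12\gamma_i|\nabla f(x_i)|^2.$$

This gives claim 2, since $k^*(\nabla k(p))\le\langle\nabla k(p),p\rangle$. By (2), $\gamma_i/\eta$ is bounded below on $\Omega$, so summation gives claim 3.

It also follows that $f(x_{i+1})\le f(x_i)-c_1|h_i|^2$ and $|\nabla f(x_{i+1})|\le c_2|h_i|$ for some $c_1,c_2>0$. For a semialgebraic $C^1$ function, every bounded sequence with these two properties converges to a stationary point (Attouch et al., 2013, Theorem 2.9). □

## 4 MATCHING PRECONDITIONERS TO COERCIVE POLYNOMIALS

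### 4.1 Convergence Requires a Bounded Profile

**Theorem 4.1.** *Consider the coercive polynomial*

$$f(u,w)=u^2+(w^2-9)^2+u^2\big(u(w^2-1)+3\big)^2.$$

*For every unbounded profile $\psi$ and every $\eta>0$, DPGD has an orbit of period two on which the gradient is nonzero.*

*Proof.* Put $Q=u(w^2-1)+3$. Then

$$\partial_uf=2u(2Q-1)(Q-1),\qquad \partial_wf=4w(u^3Q+w^2-9).$$

On the curve $u=2/(1-w^2)$, $0<w<1$, we have $Q=1$. There $\nabla f=(0,p(w))$, where $p(w)=4w(u^3+w^2-9)$. The last factor increases from $-1$ to $\infty$, so it vanishes at some $w_0\in(0,1)$.

The function $\eta\psi(p(w))-2w$ is negative at $w_0$ and tends to $\infty$ as $w\to1$. At a zero of this function, (1) maps $(u,w)$ to $(u,-w)$. Since $f$ is even in $w$, the next step returns to $(u,w)$. □

Thus no power preconditioner satisfies (3) globally on this polynomial, and Theorem 4.1 of Anonymous (n.d.) does not extend to two variables. Together with Theorem 3.2, we obtain a characterization.

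**Corollary 4.2.** *A profile $\psi$ is bounded if and only if every coercive polynomial admits a step size with which DPGD converges from every initialization.*

### 4.2 Slowly Growing Profiles Never Diverge

**Theorem 4.3.** *Let $f$ be $C^1$, semialgebraic and coercive. There is $\alpha>0$ with the following property. If $\psi$ is unbounded and $\psi(t)=O(t^\alpha)$ as $t\to\infty$, then for every $\eta>0$ there is a bounded set that every orbit of (1) enters and never leaves.*

*Proof.* Semialgebraic functions grow at most polynomially, so $|\nabla f(x)|\le|x|^q$ for some $q>0$ and all large $|x|$. Take $\alpha=\sigma/(2q)$. For large $|x_i|$ the step satisfies $|h_i|\le|x_i|^\sigma$, so (5) applies.

If $|h_i|\ge e^{2C+2}$, then $V_-$ decreases by at least $1$. Otherwise $|\nabla f(x_i)|$ is at most a constant, because $\psi$ is unbounded. In that case $\gamma_i$ is bounded below by (2), and the last term of (5) is bounded above. By coercivity, $V_-$ again decreases by at least $1$ once $|x_i|$ exceeds some $R_1$.

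The ball of radius $R_1$ and its image under (1) are bounded. Any sublevel set of $V_-$ containing both has the stated property. □

The exponent $\alpha$ must depend on $f$. Suppose that $\psi(t)\ge ct^\alpha$ for large $t$, and take $f(x)=x^{2m}$ with $(2m-1)\alpha>1$. For every $\eta$, all sufficiently large $x_i$ satisfy $|x_{i+1}|\ge2|x_i|$. The three regimes are therefore as follows.

| Profile | Behavior over all coercive polynomials and initializations |
|---|---|
| Bounded | Converges, for a step size depending only on $f$ and $\psi$ |
| Unbounded, $\psi(t)=t^{o(1)}$ | Never diverges at any step size, but can cycle at every step size |
| $\psi(t)\ge ct^\alpha$ for large $t$, with $\alpha>0$ | Can diverge at every step size |

## 5 EXAMPLES

**Rosenbrock function.** The polynomial $(1-u)^2+100(w-u^2)^2$ is coercive and has one stationary point. Hence RGD, with any sufficiently small fixed step size, converges to the minimizer from every point of the plane.

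**Deep networks with weight decay.** Theorem 3.2 applies to $\frac12\|W_m\cdots W_1X-Y\|_F^2+\mu\sum_j\|W_j\|_F^2$ for all depths, widths and data, and every $\mu>0$. It still applies after inserting semialgebraic activations with locally Lipschitz derivative, such as the squared ReLU or softsign.

**A sharp valley.** The bound on $T_0$ is sharp up to its logarithm.

**Proposition 5.1.** *Let $f(u,w)=\frac12(u^2+w^2+u^4w^2)$ and $\eta>0$. For all large $r$, RGD started at $(r,\eta/2)$ satisfies $|\nabla f(x_i)|\ge r/2$ for every $i\le r^2/(32\eta^2)$.*

*Proof.* Consider the region $r/2\le u\le r$, $\eta/4\le|w|\le3\eta/4$. For large $r$, the ratio $q=\sqrt{1+(\partial_uf)^2}/|\partial_wf|$ is at most $4\eta/r$ there. One step decreases $u$ by at most $\eta q\le4\eta^2/r$. It moves $w$ across zero by $\eta/\sqrt{1+q^2}\in[\eta-8\eta^3/r^2,\eta]$, so $\big||w|-\eta/2\big|$ grows by at most $8\eta^3/r^2$. The iterates thus remain in the region for the stated time, and there $\partial_uf\ge r/2$. □

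**Remark 5.2.** Start instead at $(r,w)$ with $0<w<\eta/2$. Then $f(x_1)/f(x_0)\to(\eta-w)^2/w^2$ as $r\to\infty$, and this limit can be arbitrarily large. So RGD violates (3) on this polynomial at every step size, although Theorem 3.2 applies.

**A noncoercive quartic.** Coercivity cannot be replaced by boundedness below. Let $f=(uv-1)^2+v^2+u^2w^2$. For $0<w<1$, $u=\sqrt{(1-w)/w}$ and $v=wu$, the gradient is $(0,0,2-2w)$. For every profile and step size, $\eta\psi(2-2w)=2w$ has a solution in $(0,1)$, which gives an orbit of period two.

## 6 CONCLUSION

Among isotropic preconditioners, exactly those with bounded gradient converge on all coercive polynomials with a step size independent of the initialization. Slow growth of the profile is enough to prevent divergence. Our constants depend on the objective and are not explicit. We have not treated separable preconditioners or momentum, and Theorem 4.1 does not assert that its cycles attract a set of positive measure.

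## REFERENCES

Anonymous. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript, n.d.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.*, 28, 2018.

J. Bolte, T. Le, É. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

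P. J. Cohen. Decision procedures for real and $p$-adic fields. *Comm. Pure Appl. Math.*, 22, 1969.

G. França, J. Sulam, D. P. Robinson, and R. Vidal. Conformal symplectic and relativistic optimization. *J. Stat. Mech.*, 2020.

C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177, 2026.

C. Josz and L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899, 2023.

N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 255, 1979.

K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Springer, 1992.

L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

E. Laude and P. Patrinos. Anisotropic proximal gradient. arXiv:2210.15531, 2022.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264, 2023.

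H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28, 2018.

C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 31, 2021.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 243, 1985.

K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. ENS*, 27, 1994.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17, 1966.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.

## A APPENDIX

A *family* means a finite set of real polynomials. Constants in $O(\cdot)$ never depend on the points or radii under consideration. We often use $t\log(r/t)\le r$ for $0<t\le r$.

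Several ingredients have precedents. The near additivity of $a\log|a|$ underlies the construction of Kalton & Peck (1979). Extending velocities by means of the nearest complex root comes from the theory of Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994), to which the case $\phi=0$ of Lemma A.1 essentially belongs. The induction on degree is in the style of Cohen (1969). Lai & Song (2025) and Chzhen & Schechtman (2026) analyze bounded subgradient sequences by projecting them onto strata. Defining a potential through chains goes back to Rockafellar (1966).

### A.1 Extending velocities

Let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi(0)=0$. Put $\Lambda(a)=a\,\phi(\log|a|)$ and $\Lambda(0)=0$. For a family $G$, define

$$E^\phi_{G,C}(x)=\{v:\ |\langle\nabla g(x),v\rangle-\Lambda(g(x))|\le C|g(x)|\text{ for all }g\in G\}.$$

We omit the superscript when $\phi=0$. We call $\phi$ *additive on* $S$ if $\phi(l+l')=\phi(l)+\phi(l')$ for all $l,l'\in S$.

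**Lemma A.1.** *Let $G$ be a family in the variables $(x,y)\in\mathbb R^n\times\mathbb R^m$, where $n\ge0$. There are a family $G'$ in $x$ and finite sets $S(x,y)\subset\mathbb R$ of bounded cardinality with the following property. For every $C'$ there is $C$ such that, for every $(x,y)$ and every $\phi$ additive on $S(x,y)$, each $v\in E^\phi_{G',C'}(x)$ extends to some $(v,v')\in E^\phi_{G,C}(x,y)$.*

*Proof.* We allow complex points and velocities. At a real point with real $v$, taking the real part of $v'$ then gives the statement. By iteration it suffices to treat $m=1$.

Write $\dot g$ for the derivative of $g$ along the velocity, and $\Delta g=\dot g-\Lambda(g)$. Call $g$ *good* if $|\Delta g|=O(|g|)$ at the given point, with a constant depending only on $G$ and $C'$. We use three rules.

- *Zeros.* A good polynomial with value zero has derivative zero.
- *Products.* If $\phi$ is additive on the logarithms of the moduli of the nonzero factors, then $\Delta(gh)=g\Delta h+h\Delta g$. Hence products of good polynomials are good, and a nonzero good factor can be cancelled from a good product.
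- *Sums.* If boundedly many $g_j$ are good, then $|\Delta\sum g_j|=O(\sum|g_j|)$. This follows from $|\Lambda(a)-a\phi(\log r)|\le r$ for $|a|\le r=\sum|g_j|$.

The argument below has finitely many cases, and we take $G'$ to be the union of the families they require. The case, the auxiliary variables and the boundedly many products used depend only on the point. We let $S(x,y)$ consist of the logarithms needed for those products.

We prove two statements by induction on $d$.

- $(\mathrm I_d)$: the lemma holds if all members of $G$ have degree at most $d$ in $y$.
- $(\mathrm{II}_d)$: for any $G$ and any fixed $P$ of degree at most $d$ in $y$, the lemma holds at points where $P(x,y)=0$ and $P(x,\cdot)\not\equiv0$.

The statement $(\mathrm I_0)$ is trivial and $(\mathrm{II}_0)$ is vacuous.

*$(\mathrm I_d)$ implies $(\mathrm{II}_d)$.* Truncate $P$ so that its leading coefficient $a$ is nonzero at $x$. For $g\in G$, division gives $a^Ng=QP+r_g$ with $\deg_yr_g<d$. Use $(\mathrm I_d)$ to make $a$, $P$ and all $r_g$ good. Then $P=\dot P=0$, so $a^Ng$ has the same value and derivative as $r_g$. Cancelling $a^N$ shows that $g$ is good.

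*$(\mathrm{II}_{d-1})$ implies $(\mathrm I_d)$.* For each polynomial in $(x,y)$ that we consider, we put its coefficients in $G'$ and delete the terms whose coefficients vanish at $x$. This changes neither its value nor its derivative. Its leading coefficient $a_g$ is then good and nonzero, unless the polynomial has become zero and can be discarded.

Among the members of degree $d$, choose $P$ minimizing $|g(x,y)/a_g(x)|$. If there are none, omit all references to $P$ below. Every other member of degree $d$ satisfies

$$a_Pg=a_gP+r_g,\qquad\deg_yr_g<d,\qquad|a_gP|+|r_g|\le3|a_Pg|.$$

So $g$ is good once $P$ and $r_g$ are. It remains to treat $P$ and a family $F$ of degree less than $d$. We add $\partial_yP$ to $F$.

Adjoin all roots $w_1,w_2,\dots$ of the members of $F$, with multiplicity, as new variables, and put $w_0=0$. By repeated use of $(\mathrm{II}_{d-1})$, we can give these variables velocities for which the following polynomials in $(x,w)$ are good:

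- the differences $w_i-w_j$;
- the Taylor coefficients of $P(x,\cdot)$ at each $w_i$;
- for $g\in F$, the coefficients in $y$ of $g-a_g\prod(y-w_j)$, the product being over the roots of $g$.

The last coefficients vanish at the point. So each $g\in F$ has the same value and derivative as its factorization.

Let $w$ be the $w_j$ nearest to $y$, put $t=y-w$, and set $\dot y=\dot w+\Lambda(t)+e$. If $|e|=O(|t|)$, then $t$ is good. Each $y-w_j=t+(w-w_j)$ is then good, because $|t|+|w-w_j|\le3|y-w_j|$. Hence all members of $F$ are good.

It remains to choose $e$. Write $P=\sum_jq_jt^j$. If $|y'-w|\le|t|$, then $|y'-w_j|\le3|y-w_j|$ for all $j$, so $|\partial_yP(x,y')|\le3^{d-1}|\partial_yP(x,y)|$. Cauchy's estimate gives $|q_jt^j|\le3^{d-1}|t\,\partial_yP|$ for $j\ge1$. Also $|q_0|\le|P|+\sum_{j\ge1}|q_jt^j|$. For $e=0$, the product and sum rules therefore give

$$|\Delta P|\le B\,(|P|+|t\,\partial_yP|)$$

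with a constant $B$. A general $e$ adds $e\,\partial_yP$ to $\Delta P$. So some $e$ with $|e|\le B|t|$ achieves $|\Delta P|\le B|P|$. □

Apply the lemma with $\phi=0$ to the polynomials $g(y)$, $g\in G$, and $y_j-x_j$. We obtain a family $G^\sharp\supset G$ such that, for every $C$, there is $B$ with

$$E_{G^\sharp,C}(x)\subset E_{G,B}(y)+\{e:|e|\le B|y-x|\}\qquad\text{for all }x,y.\tag{6}$$

### A.2 Two facts about semialgebraic sets

A vector is *tangent to $X$ at $x$* if it equals $c'(0)$ for a $C^1$ curve $c:(-1,1)\to X$ with $c(0)=x$.

**Lemma A.2.** *For every semialgebraic set $X$ there is a family $G_X$ with the following property. If $x\in X$, and $\langle\nabla g(x),v\rangle=0$ for all $g\in G_X$ vanishing at $x$, then $v$ is tangent to $X$ at $x$.*

*Proof.* Let $Z$ be the Zariski closure of $X$, which has the same dimension. Outside a semialgebraic set $Y\subset X$ of smaller dimension, each point of $X$ is a nonsingular point of $Z$ near which $X=Z$. There the differentials of generators of the ideal of $Z$ have the tangent space as their common kernel. Take these generators together with $G_Y$, which exists by induction on dimension. □

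An *$m$-sheet* is a set that, in some orthonormal coordinates, is the graph of a semialgebraic $C^1$ map $\chi:U\to\mathbb R^{n-m}$, with $U\subset\mathbb R^m$ open and $\|D\chi\|\le\frac12$. Every semialgebraic set of dimension $m\ge1$ is a union of finitely many $m$-sheets and a semialgebraic set of smaller dimension (cf. Kurdyka, 1992). To see this, split its regular part into finitely many pieces on which the tangent plane is close to a fixed plane, and take a cell decomposition of each piece in adapted coordinates.

The *size* of such a set is the pair consisting of its dimension and the least number of sheets needed. Sizes are ordered lexicographically, with finite sets smallest.

**Lemma A.3.** *Let $X\ni0$ be closed, semialgebraic and infinite, and let $G$ be a family. There are $\delta>0$ and a closed semialgebraic set $X'\subset X$ of smaller size, with $0\in X'$, such that the following holds. If $x\in X$, $s=\operatorname{dist}(x,X')>0$, and $z,z'\in X$ are at distance less than $s/2$ from $x$, then some $v\in E_{G,1}(z)$ satisfies*

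$$\langle v,z'-z\rangle\ge\delta s|z'-z|.$$

*Proof.* Let $M$, the graph of $\chi$ over $U$, be one sheet of a minimal decomposition. In its coordinates, apply Lemma A.1 with $\phi=0$ to $G\cup G_M$. This gives a family $G_0$ on $\mathbb R^m$.

Remove from $U$ the zero sets of all nonzero polynomials among the members of $G_0$ and their first partial derivatives. Call the result $U_0$, and let $M_0$ be the graph over it. Let $X'$ be the closure of the union of $\{0\}$, $M\setminus M_0$ and all other pieces of the decomposition. Taking the closure adds only a set of smaller dimension, so $X'$ has smaller size. Also $X\setminus X'\subset M_0$.

Write $x=(u_0,\chi(u_0))$. The open ball of radius $5s/6$ about $u_0$ lies in $U_0$. Otherwise, following the graph toward a nearest point outside $U_0$ would give a point of $X\setminus M_0\subset X'$ at distance at most $\frac{\sqrt5}2\cdot\frac56s<s$ from $x$. It follows that $z=(u,\chi(u))$ and $z'=(u',\chi(u'))$, that $|\chi(u')-\chi(u)|\le\frac12|u'-u|$, and that the ball of radius $s/3$ about $u$ lies in $U_0$.

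On each coordinate diameter of this last ball, a nonzero $g\in G_0$ is monotone and has constant sign. So $|g|\le|g(u)|$ on one half of the diameter. Markov's inequality for polynomials gives $|\partial_jg(u)|\le6(\deg g)^2|g(u)|/s$.

We may assume $z'\ne z$. The vector $w=s(u'-u)/|u'-u|$ then lies in $E_{G_0,O(1)}(u)$. It extends to $\bar v\in E_{G\cup G_M,B}(z)$ for a constant $B>0$. By Lemma A.2, $\bar v=(w,D\chi(u)w)$. Hence

$$\langle\bar v,z'-z\rangle\ge\tfrac34s|u'-u|\ge\tfrac12s|z'-z|.$$

Take $v=\bar v/B$ and $\delta=1/(2B)$. □

### A.3 From vector fields to Lyapunov functions

**Definition A.4.** A *frame* for a family $G$ is a pair of maps $\xi:\mathbb R^n\to\mathbb R^n$ and $\lambda:\mathbb R^n\times(0,\infty)\to\mathbb R$ such that, for some constant $L$:

- **(F1)** $\lambda(x,r)$ is $L$-Lipschitz in $\log r$, and $|\lambda(x,r)-\lambda(y,r)|\le L$ whenever $|y-x|\le r$.
- **(F2)** $\langle\nabla g(x),\xi(x)\rangle=0$ whenever $g\in G$ and $g(x)=0$.
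- **(F3)** For $r=|y-x|>0$, the vector $\xi(x)+\lambda(x,r)(y-x)-\xi(y)$ is within distance $Lr$ of $E_{G,L}(y)$.

A frame for $G$ is a frame for each subfamily. Given a frame, put

$$K_{G,C}(x)=\xi(x)+E_{G,C}(x),\qquad\Psi_x(h)=\tfrac12\lambda(x,|h|)|h|^2,$$

$$T_{x,\zeta}(y)=\langle\zeta,y-x\rangle+\Psi_x(y-x),$$

with $\Psi_x(0)=0$. The function $T_{x,\zeta}$ is a local model of the potential that we seek. Its base point can be moved.

**Lemma A.5.** *Fix a frame for $G$. For every $C$ there is $B$ such that, for all $x,x'$ and $\zeta\in K_{G^\sharp,C}(x)$, some $\zeta'\in K_{G,B}(x')$ satisfies, for all $y$,*

$$|T_{x,\zeta}(y)-T_{x,\zeta}(x')-T_{x',\zeta'}(y)|\le B|y-x'|\big(|y-x'|+|x'-x|\big).\tag{7}$$

*Proof.* Put $a=x'-x$, which we may assume is nonzero. By (6) and (F3), there is $\zeta'\in K_{G,O(1)}(x')$ with $\zeta'=\zeta+\lambda(x,|a|)a+O(|a|)$.

Let $h=y-x'$, $r=|a|+|h|$ and $\lambda_0=\lambda(x,r)$. By (F1), $\zeta'=\zeta+\lambda_0a+O(r)$. Again by (F1), the functions $e=\Psi_x-\frac{\lambda_0}2|\cdot|^2$ and $e'=\Psi_{x'}-\frac{\lambda_0}2|\cdot|^2$ are $O(r)$-Lipschitz on the ball of radius $r$, and they vanish at $0$. The expression in (7) equals

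$$\langle\zeta+\lambda_0a-\zeta',h\rangle+e(a+h)-e(a)-e'(h)=O(r|h|).\qquad\square$$

**Proposition A.6.** *Let $X\ni0$ be closed and semialgebraic, and let $G$ be a family containing the coordinate functions. There is a family $\hat G\supset G$ such that every frame for $\hat G$ admits a constant $C$ and a function $V:X\to\mathbb R$ with*

$$V(y)-V(x)\le c(x,y):=\max_{\zeta\in K_{G,C}(x)}T_{x,\zeta}(y)+C|y-x|^2\qquad(x,y\in X).\tag{8}$$

*Proof.* The maximum exists because $K_{G,C}(x)$ is nonempty and compact. We use induction on the size of $X$. For finite $X$, take $\hat G=G$, $V=0$ and $C$ large.

Otherwise take $X'$ and $\delta$ from Lemma A.3, and put $F=G^\sharp\cup G_{X'}$. Let $\hat G$ be the family that the induction hypothesis provides for $(X',F^\sharp)$. Fix a frame for $\hat G$, and let $V'$ be the resulting function on $X'$.

*Step 1: long steps.* For $x\in X$, choose a nearest point $\pi(x)\in X'$. Put $s(x)=|x-\pi(x)|$ and

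$$W(x)=V'(\pi(x))+\Psi_{\pi(x)}(x-\pi(x)).$$

We claim that there is $C_1$ such that, for all $x,y\in X$, some $\zeta\in K_{G^\sharp,C_1}(x)$ satisfies

$$W(y)-W(x)\le T_{x,\zeta}(y)+C_1\big(|y-x|^2+s(x)^2\big).\tag{9}$$

Let $p=\pi(x)$, $q=\pi(y)$ and $r=|y-x|+s(x)$. All distances among these four points are at most $2r$. By induction, some $\zeta_p\in K_{F^\sharp,O(1)}(p)$ satisfies $V'(q)-V'(p)\le T_{p,\zeta_p}(q)+O(r^2)$.

Lemma A.5 moves $\zeta_p$ to vectors $\zeta_q\in K_{F,O(1)}(q)$ and $\zeta\in K_{F,O(1)}(x)$. Comparing the two resulting expressions for $T_{p,\zeta_p}(y)$ gives

$$T_{p,\zeta_p}(q)+T_{q,\zeta_q}(y)=T_{p,\zeta_p}(x)+T_{x,\zeta}(y)+O(r^2).$$

By (F2) and Lemma A.2, $\zeta_p$ and $\zeta_q$ are tangent to $X'$. Since $p$ and $q$ are nearest points, $\zeta_p\perp x-p$ and $\zeta_q\perp y-q$. Thus $T_{p,\zeta_p}(x)=\Psi_p(x-p)$ and $T_{q,\zeta_q}(y)=\Psi_q(y-q)$, which proves (9).

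For $C\ge C_1$ it follows that

$$c(x,y)\ge W(y)-W(x)+(C-C_1)|y-x|^2-C_1s(x)^2.\tag{10}$$

*Step 2: blocks of short steps.* Let $x=z_0,z_1,\dots,z_j=z$ be points of $X$ at distance less than $s/2$ from $x$, where $s=s(x)>0$. Let $y=z_{j+1}\in X$ satisfy $|y-x|\ge s/2$. We show that, for $C$ large enough,

$$\sum_{i=0}^jc(z_i,z_{i+1})\ge W(y)-W(x).\tag{11}$$

Take $\zeta$ from (9) for the pair $(x,z)$. For $i<j$, Lemma A.5 moves it to a vector of $K_{G,B}(z_i)$, where $B$ does not depend on $C$. Add $C-B$ times the vector that Lemma A.3 gives for $(z_i,z_{i+1})$. For $C\ge B$ the sum lies in $K_{G,C}(z_i)$, so (7) yields

$$c(z_i,z_{i+1})\ge T_{x,\zeta}(z_{i+1})-T_{x,\zeta}(z_i)+As|z_{i+1}-z_i|,\qquad A=(C-B)\delta-2B.$$

Choose $C$ so large that $A\ge20C_1$ and $C-C_1\ge80C_1$. Sum over $i<j$ and use (9). Then apply (10) to $(z,y)$, noting that $s(z)\le3s/2$. The left side of (11) is at least

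$$W(y)-W(x)+20C_1s|z-x|+80C_1|y-z|^2-5C_1s^2.$$

One of $|z-x|$ and $|y-z|$ is at least $s/4$, so (11) holds.

*Step 3: the potential.* Consider a finite chain of points of $X$ from $x$ to $0$, and define its cost as the sum of $c$ over consecutive pairs. Cut the chain into consecutive blocks. A block starting in $X'$ consists of one step. A block starting at $x'\notin X'$ ends at the first later point at distance at least $s(x')/2$ from $x'$. Such a point exists because $0\in X'$.

By (10) and (11), the cost of the chain is at least $W(0)-W(x)$. Let $-V(x)$ be the infimum of the costs of all such chains, which is therefore finite. Adding one step at the start of a chain gives $-V(x)\le c(x,y)-V(y)$. This is (8). □

### A.4 Two rules for assigning rates

Inequality (4) will come from $\phi(l)=l$. For (5) we need a function $\phi$ that is positive at $\log|x|$ but negative at a small multiple of $\log|x|$. This is possible because $\phi$ has to respect only boundedly many linear relations.

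**Lemma A.7.** *Given integers $J,H\ge2$, there are $\sigma\in(0,1)$ and Lipschitz functions $\Phi_j(l_0,\dots,l_j)$, $1\le j\le J$, defined for $l_0>0$ and $l_1,\dots,l_j\in\mathbb R$, with the following property. With $l_{-1}=\sigma l_0$, $\Phi_{-1}=-\sigma l_0$ and $\Phi_0=l_0/2$,*

$$\Big|\sum_{j=-1}^Jn_j\Phi_j\Big|\le\Big|\sum_{j=-1}^Jn_jl_j\Big|\qquad\text{for all integers }|n_j|\le H.\tag{12}$$

*Proof.* Put $H_J=H$, $H_{j-1}=2H_j^2$ and $\sigma=1/(4H_0)$. We obtain the inequality for indices up to $j$, with coefficients bounded by $H_j$, by induction on $j$.

For $j=0$ it is an equality if $n_0=0$. Otherwise it follows from $|n_0|/2+\frac14\le|n_0|-\frac14$.

For $j\ge1$, each coefficient vector $\mathbf n$ with $n_j\ge1$ confines $\Phi_j$ to an interval with center $-\sum_{i<j}n_i\Phi_i/n_j$ and radius $|\sum_{i\le j}n_il_i|/n_j$. The intervals for $\mathbf n$ and $\mathbf n'$ intersect, by the induction hypothesis applied to $n_j'\mathbf n-n_j\mathbf n'$. Let $\Phi_j$ be the least right endpoint. It lies in every interval and is a minimum of finitely many Lipschitz functions. The case $n_j<0$ follows by symmetry, and the case $n_j=0$ by induction. □

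We call these functions the *minus rule*. The *plus rule* is $\Phi_j=l_j$ for all $j$, which also satisfies (12). Under either rule, equal inputs $l_i=l_j$ give equal outputs $\Phi_i=\Phi_j$.

### A.5 Proof of Theorem 3.1

*Step 1: the families.* Let $\Gamma\subset\mathbb R^{n+1}$ be the graph of $f$. A vector tangent to $\Gamma$ at $(x,f(x))$ has the form $(v,\langle\nabla f(x),v\rangle)$. Apply Lemma A.1 with $\phi=0$ to $G_\Gamma\cup\{x_{n+1}\}$, and add the coordinate functions to the resulting family. This gives a family $G$ on $\mathbb R^n$ such that, for each fixed $C$,

$$\langle\nabla f(x),v\rangle=O(|f(x)|)\qquad\text{for }v\in E_{G,C}(x).\tag{13}$$

Take $\hat G$ from Proposition A.6 with $X=\mathbb R^n$. Let $\mathcal G$ be the set of nonzero members of $\hat G^\sharp$. For $g\in\mathcal G$ and a multi-index $\beta$, write $g_\beta=\partial^\beta g/\beta!$. We will build one frame for $\hat G$ from each rule.

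*Step 2: the scales at a point.* For $g\in\mathcal G$ of degree $d$, put

$$\nu_g(x,\rho)=\max_\beta\big(\log|g_\beta(x)|+|\beta|\rho\big).$$

This is a convex, piecewise affine function of $\rho$ with slopes in $\{0,\dots,d\}$. For large $\rho$ it equals $c_g+d\rho$, where $c_g$ does not depend on $x$. Writing $\vee$ for the maximum, we therefore have

$$\nu_g(x,\rho)=c_g+\sum_{i=1}^d\rho\vee b_{g,i}(x),\qquad b_{g,1}\ge\dots\ge b_{g,d}\ge-\infty.$$

Put $l_0(x)=\log(2+|x|)$. Since $|g_\beta(x)|=O((2+|x|)^{d-|\beta|})$, we have $b_{g,i}(x)\le l_0(x)+O(1)$. For $0\le m\le d$, the last display also gives

$$c_g+\sum_{i\le m}\rho\vee b_{g,i}(x)=\min_{\rho'\ge\rho}\big[\nu_g(x,\rho')-(d-m)\rho'\big].\tag{14}$$

By equivalence of norms on polynomials of bounded degree, $e^{\nu_g(x,\log r)}$ is comparable to the maximum of $|g|$ on the ball $B(x,r)$, and also on $B(x,2r)$. Hence $\nu_g(x,\rho')-\nu_g(y,\rho')=O(1)$ whenever $|y-x|\le e^{\rho'}$. By (14),

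$$\rho\vee b_{g,i}(x)-\rho\vee b_{g,i}(y)=O(1)\qquad\text{if }|y-x|\le e^\rho.\tag{15}$$

Let $b_1(x)\ge\dots\ge b_D(x)$ list all the $b_{g,i}(x)$. Sorting preserves (15).

*Step 3: definition of the frame.* Let $\mathcal P$ be the family on $\mathbb R^{n+1}$ consisting of $G_\Gamma$, $x_{n+1}$ and all $g_\beta$. Apply Lemma A.1 to $\mathcal P$, treating all $n+1$ variables as new. Let $S_x$ be the set that it assigns to the point $(x,f(x))$.

For each $x$, form a list $l_0,l_1,\dots$ as follows. Start with $l_0(x)$, followed by the finite $b_j(x)$ in decreasing order. Then append the elements of $S_x$ and $S_x+S_x$, the constants $c_g$, and the finite numbers among $\log|g_\beta(x)|$ and $\log|f(x)|$. These lists have bounded length. Fix $J\ge D+2$ at least as large as that bound, and pad the lists with zeros.

A coercive continuous semialgebraic function lies between two positive powers of $|x|$ for large $|x|$. So there are integers $q\ge1$ and $H\ge\max(q,2)$ with

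$$4\le q\log f(x)/l_0(x)\le H\qquad\text{for large }|x|.\tag{16}$$

Fix either rule for these $J$ and $H$, and set $\phi_x(l_j)=\Phi_j(l_0,\dots,l_j)$ for $j\ge0$. By (12), this assignment is well defined and extends to a $1$-Lipschitz function with $\phi_x(0)=0$ that is additive on $S_x$.

With no old variables, the family $G'$ of Lemma A.1 consists of constants. Its hypothesis therefore holds with a fixed $C'$, since $|\phi_x(l)|\le|l|$. Lemmas A.1 and A.2 now give a vector $\xi(x)$ such that

$$\langle\nabla p(x),\xi(x)\rangle=p(x)\big(\phi_x(\log|p(x)|)+O(1)\big)\qquad\text{for }p=f\text{ and all }p=g_\beta.\tag{17}$$

The right side means zero when $p(x)=0$. In particular (F2) holds. Next define

$$\lambda(x,e^\rho)=\Phi_{D+1}\big(\rho\vee l_0(x),\ \rho\vee b_1(x),\dots,\rho\vee b_D(x),\ \rho\big).$$

Property (F1) follows from (15) and the Lipschitz continuity of $\Phi_{D+1}$.

Suppose that $\rho=b_j(x)$ is finite. The last input then equals the input with index $j$, so the corresponding outputs agree. The inputs with indices $1,\dots,j$ are those of the list for $x$, and the input with index $0$ differs from $l_0(x)$ by $O(1)$. Hence

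$$\lambda(x,e^{b_j(x)})=\phi_x(b_j(x))+O(1).\tag{18}$$

*Step 4: verification of (F3).* Fix $x$, $r=e^\rho$ and $g\in\mathcal G$ of degree $d$. Write $\ell(t)=\lambda(x,e^t)$, and put

$$\mu_g(x,r)=\sum_{i=1}^d\ell(\rho\vee b_{g,i}(x)),\qquad A_x(z)=\xi(x)+\lambda(x,r)(z-x).$$

We claim that

$$\langle\nabla g(z),A_x(z)\rangle-\mu_g(x,r)\,g(z)=O\big(e^{\nu_g(x,\rho)}\big)\qquad\text{on }B(x,2r).\tag{19}$$

The coefficient of $(z-x)^\beta$ on the left is

$$\langle\nabla g_\beta(x),\xi(x)\rangle+\big(|\beta|\ell(\rho)-\mu_g(x,r)\big)g_\beta(x).$$

By (17), it vanishes if $g_\beta(x)=0$. Otherwise put $m=d-|\beta|$ and $\theta=\nu_g(x,\rho)-\log|g_\beta(x)|-|\beta|\rho$. Letting $\rho\to-\infty$ in (14) shows that $c_g+\sum_{i\le m}b_{g,i}\ge\log|g_\beta(x)|$. So these $b_{g,i}$ are finite, and every bracket in

$$\theta=\Big[c_g+\sum_{i\le m}b_{g,i}-\log|g_\beta(x)|\Big]+\sum_{i\le m}\big[\rho\vee b_{g,i}-b_{g,i}\big]+\sum_{i>m}\big[\rho\vee b_{g,i}-\rho\big]$$

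is nonnegative. In the same way, $\mu_g(x,r)-\phi_x(\log|g_\beta(x)|)-|\beta|\ell(\rho)$ equals

$$\Big[\sum_{i\le m}\ell(b_{g,i})-\phi_x(\log|g_\beta(x)|)\Big]+\sum_{i\le m}\big[\ell(\rho\vee b_{g,i})-\ell(b_{g,i})\big]+\sum_{i>m}\big[\ell(\rho\vee b_{g,i})-\ell(\rho)\big].$$

The first bracket is $O(1+\theta)$ by (18), (12) and $\phi_x(c_g)=O(1)$. The others are $O(\theta)$ by (F1). By (17), the coefficient multiplied by $r^{|\beta|}$ is thus $O((1+\theta)e^{-\theta}e^{\nu_g(x,\rho)})$. This proves (19).

Now let $|y-x|=r$ and $v=\xi(x)+\lambda(x,r)(y-x)-\xi(y)$. By (F1) and (15), $\mu_g(x,r)-\mu_g(y,r)=O(1)$. On $B(x,r)$ we have $A_x-A_y=v+O(r)$ and $r|\nabla g|=O(e^{\nu_g(x,\rho)})$. Subtracting (19) for $y$ from (19) for $x$ gives

$$|\langle\nabla g(z),v\rangle|=O\big(\max_{B(x,r)}|g|\big)\qquad(z\in B(x,r),\ g\in\mathcal G).$$

On a ball, the maximum modulus of a product of polynomials of bounded total degree is at least a constant times the product of their maximum moduli. This follows by rescaling to the unit ball and using compactness. So there is one point $z\in B(x,r)$ at which every $|g|$, $g\in\mathcal G$, is comparable to its maximum. At that point $v\in E_{\hat G^\sharp,O(1)}(z)$. Applying (6) from $z$ to $y$ proves (F3).

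*Step 5: the inequalities.* Proposition A.6 now gives $V$ and $C$, and we normalize $V(0)=0$. Since $G$ contains the coordinates, $\xi(0)=0$ and every $v\in E_{G,C}(x)$ has $|v|\le C|x|$. By (F3), $\xi(x)=\lambda(0,|x|)x+O(|x|)$. Applying (8) to $(0,x)$ and to $(x,0)$ gives

$$V(x)=\tfrac12\lambda(0,|x|)\,|x|^2+O(|x|^2).$$

With (F1), this shows that $V$ is locally bounded. For $r\ge2$, the first and last inputs defining $\lambda(0,r)$ agree. So $\lambda(0,r)$ equals $\log r$ for the plus rule and $\frac12\log r$ for the minus rule. This is the stated growth of $V_+$ and $V_-$.

For large $|x|$, put $j=\lfloor q\log f(x)/l_0(x)\rfloor$. By (16) and (12), $|q\,\phi_x(\log f(x))-j\,\phi_x(l_0(x))|\le l_0(x)$. Since $j\ge4$ and $\phi_x(l_0(x))\ge l_0(x)/2$, we get $\phi_x(\log f(x))\ge l_0(x)/q$, which tends to infinity. By (13) and (17), there is $R$ such that

$$\langle\nabla f(x),\zeta\rangle\ge f(x)\qquad\text{for all }|x|\ge R\text{ and }\zeta\in K_{G,C}(x).$$

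For $h=\gamma\nabla f(x)$ with $\gamma\ge0$, inequality (8) therefore gives

$$V(x-h)\le V(x)-\gamma f(x)+\Psi_x(-h)+C|h|^2.$$

For the plus rule, $\lambda(x,r)=\log r$, and this is (4). For the minus rule, let $r\le|x|^\sigma$, so that $\rho=\log r\le\sigma l_0(x)$. Applying (12) to the indices $-1$ and $D+1$ gives

$$\lambda(x,r)\le-\sigma l_0(x)+\big(\sigma l_0(x)-\rho\big)=-\log r.$$

This proves (5). Taking the larger values of $C$ and $R$ from the two rules completes the proof. □
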